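# The Switching-Time Gradient in Switched Dynamical Systems: A Proof Without Remainder Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the costate formula of Egerstedt, Wardi, and Delmotte for the gradient of an integral cost with respect to switching times. The setting is theirs: a finite horizon, a fixed sequence of modes, continuously differentiable vector fields and running cost, and a state that exists over the whole horizon. Averaging the coefficients of the costate equation between two trajectories turns the product rule into an exact expression for the difference of their costs. The gradient then follows from continuity alone. The state is never differentiated with respect to a switching time or an initial condition, and switching times may coincide.**

## I. Introduction

An autonomous switched system evolves according to

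$$\dot x(t)\in\{f_\alpha(x(t))\}_{\alpha\in A}, \tag{1}$$

where $x(t)\in\mathbb R^n$ and a schedule selects the active vector field. Once the order of the modes is fixed, optimal scheduling becomes a finite-dimensional problem in the switching times [14]. Egerstedt, Wardi, and Delmotte [7, Proposition 2.1] showed that, for continuously differentiable data, a single costate yields all the partial derivatives of the cost. Their formula underlies many algorithms for timing and inserting modes (see [3], [6]).

Existing proofs mostly begin by finding the first-order response of the state to a moved switch [1], [7], [12]. The shortest self-contained alternative known to us is the classical multiplier argument, in the form of Rozonoer's increment formula [11]. It avoids the derivative of the state, but it leaves a remainder that has to be estimated.

Ref. [7] supplies the theorem proved here, under the same hypotheses. We choose the multiplier so that there is no remainder. The proof then consists of Picard's existence argument, which is needed in any case to define the state and the costate, and one application of the product rule.

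The multiplier is not a new invention. It is an averaged adjoint, as used by Sturm [13] and by Delfour and Sturm [5] to compute shape derivatives without differentiating the state. The averaging itself is Hadamard's lemma [8, Ch. V]. Remainder-free increment formulas also appear in the control-improvement methods of Buldaev and Morzhin (see [9]) and, through the cost-to-go of a reference control, in [4], [10]. Our contribution is the resulting proof of the switching-time formula, which we have not found in the literature.

Section II states the problem and contains the entire proof. Section III compares it with earlier proofs and gives an example. Section IV treats two extensions, and Section V concludes.

## II. Problem Formulation and Proof of the Gradient Formula

Fix $T>0$ and $x_0\in\mathbb R^n$, and let $f_0,\dots,f_N:\mathbb R^n\to\mathbb R^n$ and $L:\mathbb R^n\to\mathbb R$ be continuously differentiable. A *schedule* is a point of

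$$\Sigma=\{\tau\in\mathbb R^N:\ 0\le\tau_1\le\dots\le\tau_N\le T\},$$

and we put $\tau_0=0$ and $\tau_{N+1}=T$. The state $x(t)=x(t;\tau)$, the cost $J$, and the costate $p(t)=p(t;\tau)$ are defined by

$$\dot x=f_i(x)\quad\text{on }[\tau_i,\tau_{i+1}),\qquad x(0)=x_0, \tag{2}$$

$$J(\tau)=\int_0^T L(x(t;\tau))\,dt, \tag{3}$$

$$\dot p=-Df_i(x)^Tp-\nabla L(x)\quad\text{on }[\tau_i,\tau_{i+1}),\qquad p(T)=0, \tag{4}$$

for $i=0,\dots,N$, where $Df_i$ is the Jacobian. Solutions are understood to be continuous and piecewise continuously differentiable.

Let $F_\tau(t,x)$ denote the right-hand side of Eq. (2). If $t\in[\tau_j,\tau_{j+1})$, then $t<\tau_i$ holds exactly when $i>j$. Telescoping therefore gives

$$F_\tau(t,\cdot)=f_N+\sum_{i=1}^N\mathbf 1_{\{t<\tau_i\}}\,(f_{i-1}-f_i),\qquad 0\le t<T. \tag{5}$$

We use two lemmas. The first is Picard's theorem with parameters, proved with Bielecki's norm [2].

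**Lemma 2.1.** Let $g_0,\dots,g_N$ be continuous $\mathbb R^n$-valued functions of $(t,z,\tau,\sigma)\in[0,T]\times\mathbb R^n\times\Sigma^2$, Lipschitz in $z$ with a common constant $K>0$. Prescribe either $z(0)$ or $z(T)$ as a continuous function of $(\tau,\sigma)$. Then the system

$$\dot z=g_i(t,z,\tau,\sigma)\quad\text{on }[\tau_i,\tau_{i+1}),\qquad i=0,\dots,N,$$

has a unique solution, and this solution is continuous in $(t,\tau,\sigma)$.

*Proof.* By reversing time if necessary, we may assume that $z(0)=c(\tau,\sigma)$ is prescribed. The system is then equivalent to $z=Pz$, where

$$(Pz)(t,\tau,\sigma)=c(\tau,\sigma)+\sum_{i=0}^N\int_{\min(t,\tau_i)}^{\min(t,\tau_{i+1})}g_i\big(s,z(s,\tau,\sigma),\tau,\sigma\big)\,ds.$$

The integrands and the limits of integration are continuous, so $P$ maps $C([0,T]\times\Sigma^2;\mathbb R^n)$ into itself. Since $K\int_0^te^{2Ks}ds\le\frac12e^{2Kt}$, it is a contraction in the complete norm $\max e^{-2Kt}|z(t,\tau,\sigma)|$. Its fixed point is the required solution. The same contraction, with $(\tau,\sigma)$ frozen, gives uniqueness. ∎

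The second lemma compares any two schedules exactly.

**Lemma 2.2.** Suppose that the Jacobians $Df_i$ are bounded. Then there is a continuous function $q:[0,T]\times\Sigma^2\to\mathbb R^n$ such that, for all $\tau,\sigma\in\Sigma$, we have $q(t;\tau,\tau)=p(t;\tau)$ and

$$J(\sigma)-J(\tau)=\sum_{i=1}^N\int_{\tau_i}^{\sigma_i}q(t;\tau,\sigma)^T\,(f_{i-1}-f_i)\big(x(t;\sigma)\big)\,dt. \tag{6}$$

The integrals are oriented, so $\sigma_i<\tau_i$ is allowed.

*Proof.* Write $x=x(t;\tau)$ and $y=x(t;\sigma)$. By Lemma 2.1, both exist and are continuous in $(t,\tau,\sigma)$. Hence so are the averages

$$A_i=\int_0^1Df_i\big(x+\theta(y-x)\big)\,d\theta,\qquad b=\int_0^1\nabla L\big(x+\theta(y-x)\big)\,d\theta.$$

By the fundamental theorem of calculus,

$$A_i(y-x)=f_i(y)-f_i(x),\qquad b^T(y-x)=L(y)-L(x). \tag{7}$$

Define $q$ by

$$\dot q=-A_i^Tq-b\quad\text{on }[\tau_i,\tau_{i+1}),\qquad q(T)=0. \tag{8}$$

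The $A_i$ are bounded, so Lemma 2.1 shows that $q$ exists and is continuous in $(t,\tau,\sigma)$. For $\sigma=\tau$, Eq. (8) is Eq. (4), and thus $q=p$.

By Eqs. (7) and (8), at all but finitely many $t$,

$$
\begin{aligned}
\frac{d}{dt}\,q^T(y-x)
&=-q^T\big(F_\tau(t,y)-F_\tau(t,x)\big)-\big(L(y)-L(x)\big)+q^T\big(F_\sigma(t,y)-F_\tau(t,x)\big)\\
&=L(x)-L(y)+q^T\big(F_\sigma(t,y)-F_\tau(t,y)\big).
\end{aligned}
$$

The function $q^T(y-x)$ vanishes at $t=0$ and at $t=T$. Integration gives

$$J(\sigma)-J(\tau)=\int_0^Tq^T\big(F_\sigma(t,y)-F_\tau(t,y)\big)\,dt,$$

and substituting Eq. (5) yields Eq. (6). ∎

We can now prove the theorem. The assumption that the state exists is implicit in [7], since $J$ is undefined without it.

**Proposition 2.1.** Let $f_0,\dots,f_N$ and $L$ be continuously differentiable, and let $\tau\in\Sigma$ be a schedule whose state exists on $[0,T]$. Then $J$ is defined and continuously differentiable on a neighborhood of $\tau$ in $\Sigma$, and

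$$\frac{\partial J}{\partial\tau_i}(\tau)=p(\tau_i)^T\Big(f_{i-1}(x(\tau_i))-f_i(x(\tau_i))\Big),\qquad i=1,\dots,N. \tag{9}$$

At boundary points of $\Sigma$, derivatives are taken relative to $\Sigma$. That is, the numbers in Eq. (9) are the coefficients of a first-order expansion of $J(\sigma)$ as $\sigma\to\tau$ within $\Sigma$.

*Proof.* Suppose first that the $Df_i$ are bounded. The $i$th integrand in Eq. (6) is continuous in $(t,\tau,\sigma)$, and at $(\tau_i,\tau,\tau)$ it equals the right-hand side of Eq. (9). Call this value $G_i(\tau)$. The mean value theorem for integrals gives

$$J(\sigma)-J(\tau)=\sum_{i=1}^N\big(G_i(\tau)+o(1)\big)(\sigma_i-\tau_i)\qquad\text{as }\sigma\to\tau.$$

Thus $J$ is differentiable, with the continuous gradient $(G_1,\dots,G_N)^T$.

In general, multiply each $f_i$ by a smooth, compactly supported function equal to $1$ on an open ball containing the trajectory $x(\cdot;\tau)$. The new fields have bounded Jacobians and the same trajectory at $\tau$. By Lemma 2.1, their trajectories stay in the ball for all schedules near $\tau$. These trajectories therefore solve Eq. (2), whose solutions are unique because the $f_i$ are locally Lipschitz. Hence $x$, $p$, and $J$ are unchanged near $\tau$, and the first case applies. ∎

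## III. Comparison and Example

Earlier proofs follow three routes.

*Linearizing the state.* The proof in [7] differentiates the state with respect to a switching time and an initial condition. It then carries these derivatives across later switches by products of transition matrices, and assembles one costate from local ones by backward induction. The proof of [12, Theorem 8] constructs the derivative of the state and pairs it with the costate. The proof of [1, Theorem 2.4] assumes Lipschitz derivatives and applies Gronwall bounds to the state increment, to its linearization, and to their difference. None of these steps occurs in Section II.

*Differentiating the flow.* One can apply the chain rule to a composition of flows or to the cost-to-go. This is brief only if one quotes the differentiability of flows and the identification of the costate with the gradient of the cost-to-go. Those facts are Lemma 2.1 of [7], and they contain the analytic difficulty. Section II uses neither.

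*Using $p$ as the multiplier.* This is the closest argument. With $p$ in place of $q$, the product rule gives Eq. (6) with the additional term

$$R=\int_0^T\Big(H(t,y)-H(t,x)-\nabla_xH(t,x)^T(y-x)\Big)dt,$$

where $H(t,x)=L(x)+p(t)^TF_\tau(t,x)$. Disposing of $R$ takes two estimates: the stability bound $\max_t|y-x|=O(|\sigma-\tau|)$, and a Taylor estimate for $H$ that is uniform in $t$. Section II needs neither, since its remainder is identically zero. What it needs instead is the continuity of $q$, and this comes from the lemma that already provides the state and the costate. The saving over this route is smaller than over the first two. Its effect is that the only estimate left is the contraction bound in the existence theorem.

**Example.** Let $n=N=1$, $x_0=0$, $f_0=1$, $f_1=0$, and $L(x)=x^2$. Then $x(t;\tau)=\min(t,\tau)$, which is not differentiable in $\tau$ at $\tau=t$, and $J(\tau)=T\tau^2-\frac23\tau^3$. Here $A_i=0$ and $b=x+y$, so $q(t)=\int_t^T(x+y)\,ds$. For $\sigma>\tau$, exchanging the order of integration gives

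$$\int_\tau^\sigma q(t)\,dt=\int_\tau^T(x+y)(y-x)\,ds=J(\sigma)-J(\tau),$$

which is Eq. (6). Setting $\sigma=\tau$ in $q$ gives $p(\tau)=2\tau(T-\tau)=J'(\tau)$, which is Eq. (9).

## IV. Extensions

Two further known formulas follow under the hypotheses of Proposition 2.1.

*Terminal costs.* Add to $J$ a term $\varphi(x(T))$, with $\varphi$ continuously differentiable. In Eq. (8), prescribe

$$q(T)=\int_0^1\nabla\varphi\big(x(T)+\theta(y(T)-x(T))\big)\,d\theta,$$

as Lemma 2.1 permits. The value of $q^T(y-x)$ at $T$ is now $\varphi(y(T))-\varphi(x(T))$, so Eq. (6) holds for the new cost. Eq. (9) follows as before, with $p(T)=\nabla\varphi(x(T))$.

*Inserting a mode.* Proposition 2.1 allows coinciding switching times, as does [12]. It therefore contains the insertion formula of [7, Section IV]. Fix $t\in(\tau_i,\tau_{i+1})$ and a continuously differentiable vector field $g$. Replace $f_i$ in the mode sequence by $f_i,g,f_i$, and place both new switches at $t$. This changes neither $x$ nor $p$. By Eq. (9), the derivatives with respect to the two new switching times are $-d$ and $d$, where

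$$d=p(t)^T\big(g(x(t))-f_i(x(t))\big).$$

Running $g$ on $[t-\lambda/2,\,t+\lambda/2)$ thus changes the cost by $\lambda d+o(\lambda)$ as $\lambda\downarrow0$.

## V. Conclusions

For continuously differentiable modes and running cost, the switching-time gradient formula of [7] holds at every schedule whose state exists on $[0,T]$. After a cutoff, it is the limit of the exact identity (6), in which one averaged costate accounts for all the switches at once. The identity follows from the product rule, and the limit requires only the continuity supplied by Picard's theorem.
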